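\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{^\top}
\newcommand{\mumin}{\dot{\mu}_{\min}}
\newcommand{\mumax}{\dot{\mu}_{\max}}
\newcommand{\rms}{\operatorname{rms}_t}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\glmtsl}{\texttt{GLM-TSL}\xspace}
\newcommand{\glmfpl}{\texttt{GLM-FPL}\xspace}

\title{A Short Analysis of Randomized Exploration\\ in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\tilde{O}(d \sqrt{n \log K})$ regret bound of \citet{kveton20} for \glmtsl, Thompson sampling with the Laplace approximation, in a generalized linear bandit with $d$ features, $K$ arms, and $n$ rounds. The proof rests on one observation: a sampled model always overestimates the pulled arm at least as much as the optimal arm. Comparing the second moments of the two overestimates replaces the usual argument about optimistic samples and undersampled arms. We also correct a concentration step in the original analysis and reprove the companion bound for \glmfpl.
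\end{abstract}


\section{Introduction}

In a \emph{multi-armed bandit} \citep{lattimore20}, an \emph{agent} repeatedly pulls one of $K$ \emph{arms} and observes a noisy \emph{reward}. Its \emph{regret} is the reward that it loses by not always pulling the best arm. In a \emph{generalized linear bandit} \citep{filippi10}, each arm has $d$ features, and the mean rewards depend on them through a \emph{generalized linear model (GLM)} with unknown parameters.

\citet{kveton20} studied two algorithms that explore by acting greedily in a randomized GLM. Their main result is that \glmtsl has $\tilde{O}(d \sqrt{n \log K})$ regret in $n$ rounds. They derived the same rate for \glmfpl when the arms lie on the coordinate axes.

The obstacle in such analyses is that the regret depends on the uncertainty of the optimal arm, while only the uncertainties of the pulled arms are known to have a small sum. Existing proofs get around the optimal arm. They replace it with an auxiliary arm or sample, or apply a functional inequality to the optimal value (Section~\ref{sec:related}). We show that \glmtsl needs no such detour. The uncertainty of the optimal arm is itself bounded by the overestimation of the pulled arm, by a three-line argument (Lemma~\ref{lem:round}).

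We obtain the rate of \glmtsl under the original assumptions and tuning. We also obtain the original explicit inequality, with a slightly smaller constant, outside of one low-noise regime with $n = O(d)$. A lemma in the original proof is false in that regime. There we get the explicit inequality only after raising the threshold for initial exploration by at most $2$ (Section~\ref{sec:discussion}). For completeness, we also prove the explicit bound for \glmfpl, which needs no such change.


\section{Setting}

We write $[K] = \{1, \dots, K\}$, $u^+ = \max\{u, 0\}$, and $\|x\|_M = \sqrt{x\T M x}$. The smallest eigenvalue of $M$ is $\lambda_{\min}(M)$, the positive semi-definite order is $\preceq$, and the complement of event $E$ is $\bar{E}$. The notation $\tilde{O}$ hides logarithmic factors in $n$.

Arm $i \in [K]$ has a \emph{feature vector} $x_i \in \R^d$ with $\|x_i\|_2 \leq 1$. Its mean reward is $\mu(x_i\T \theta_*)$, where $\theta_* \in \R^d$ is unknown and the \emph{mean function} $\mu$ has a continuous positive derivative $\dot{\mu}$. Let
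\[
  \mumin = \min_{\|x\|_2 \leq 1,\ \|\theta - \theta_*\|_2 \leq 1} \dot{\mu}(x\T \theta)\,,
  \qquad
  \mumax = \sup_{u \in \R} \dot{\mu}(u) < \infty\,.
\]
In round $t$, the agent pulls arm $I_t$, with features $X_t = x_{I_t}$, and observes $Y_t = \mu(X_t\T \theta_*) + \eta_t$. Let $\cF_t$ be the history of the first $t$ rounds. The noise is $\sigma^2$-sub-Gaussian for some $\sigma > 0$, meaning that $\E[e^{\lambda \eta_t} \mid \cF_{t-1}, I_t] \leq e^{\lambda^2 \sigma^2 / 2}$ for all $\lambda \in \R$. We write $\E_t$ and $\Prob_t$ for conditioning on $\cF_{t-1}$, and $\rms(W) = \sqrt{\E_t[W^2]}$ for the conditional $L^2$ norm.

Let arm $1$ be optimal. The \emph{gap} of arm $i$ is $\Delta_i = \mu(x_1\T \theta_*) - \mu(x_i\T \theta_*)$, the largest gap is $\Delta_{\max}$, and the \emph{regret} is $R(n) = \sum_{t=1}^n \E[\Delta_{I_t}]$. Throughout,
\[
  G_t = \sum_{\ell < t} X_\ell X_\ell\T\,, \quad
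  S_t = \sum_{\ell < t} \eta_\ell X_\ell\,, \quad
  \beta = \sqrt{d \log(n/d) + 2 \log n}\,, \quad
  c_1 = \frac{\sigma \beta}{\mumin}\,.
\]


\section{Algorithms}

Both algorithms are as in \citet{kveton20}. In the first $\tau \leq n$ rounds, they pull a fixed sequence of arms such that $\lambda_{\min}(G_\tau) \geq 1$. Note that
\begin{equation}
  n \geq \tau > \tr G_\tau \geq d \, \lambda_{\min}(G_\tau) \geq d\,.
  \label{eq:trace}
\end{equation}
In round $t > \tau$, they draw a random vector $\tilde{\theta}_t$ and pull $I_t \in \arg\max_i x_i\T \tilde{\theta}_t$. The draw is based on the convex loss
\[
  L_t(\theta) = \sum_{\ell < t} \big(b(X_\ell\T \theta) - Y_\ell X_\ell\T \theta\big)\,,
  \qquad \dot{b} = \mu\,.
\]
If a minimizer below does not exist, any arm may be pulled.

\subsection{Algorithm \glmtsl}

Let $\bar{\theta}_t$ be the minimizer of $L_t$, the \emph{maximum likelihood estimate (MLE)}, and let $H_t = \sum_{\ell < t} \dot{\mu}(X_\ell\T \bar{\theta}_t) X_\ell X_\ell\T$ be the Hessian at it. \glmtsl draws $\tilde{\theta}_t \sim \cN(\bar{\theta}_t, a^2 H_t^{-1})$ for a parameter $a > 0$.

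\subsection{Algorithm \glmfpl}

\glmfpl adds fresh independent $\cN(0, a^2)$ noise to every reward in $L_t$. The minimizer of the resulting loss is $\tilde{\theta}_t$.


\section{Analysis}

Section~\ref{sec:challenges} deals with the non-linearity of the model and Section~\ref{sec:outline} presents the main idea. The regret bounds are in Sections~\ref{sec:tsl} and~\ref{sec:fpl}, and Section~\ref{sec:discussion} compares them to the original ones. The only result that we cite without proof is the self-normalized bound of \citet{abbasi11}, which is stated as Lemma~\ref{lem:self}.

\subsection{Technical Challenges}
\label{sec:challenges}

The derivative of $\mu$ is bounded from below only near $\theta_*$. So we need to show that the MLE stays there. This happens on the $\cF_{t-1}$-measurable event
\[
  E_t = \Big\{ \|S_t\|_{G_t^{-1}} \leq \sqrt{2} \, \sigma \beta\,,
  \ \text{ and } \ v\T S_t < \mumin \|v\|_{G_t}^2 \text{ for all unit vectors } v \Big\}\,.
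\]

\begin{lemma}
\label{lem:mle}
Let $t > \tau$. On event $E_t$, the MLE exists, is unique, and satisfies
\[
  \|\bar{\theta}_t - \theta_*\|_{G_t} \leq \sqrt{2} \, c_1\,, \qquad
  \mumin G_t \preceq H_t \preceq \mumax G_t\,.
\]
\end{lemma}
\begin{proof}
For $\|v\|_2 \leq 1$, the mean value theorem applied to each summand gives
\[
  v\T \nabla L_t(\theta_* + v)
  = \sum_{\ell < t} \big(\mu(X_\ell\T (\theta_* + v)) - \mu(X_\ell\T \theta_*)\big) X_\ell\T v - v\T S_t
  \geq \mumin \|v\|_{G_t}^2 - v\T S_t\,.
\]
Let $v$ minimize $L_t(\theta_* + v)$ over the closed unit ball. On $E_t$, the outward derivative above is positive on the unit sphere. Hence $v$ is an interior point and the gradient vanishes at $\theta_* + v$. The Hessian there lies between $\mumin G_t \succ 0$ and $\mumax G_t$, so this point is the unique minimizer of the convex function $L_t$. Finally, the display yields $\mumin \|v\|_{G_t}^2 \leq v\T S_t \leq \sqrt{2} \, \sigma \beta \|v\|_{G_t}$.
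\end{proof}

\subsection{Outline of the Analysis}
\label{sec:outline}

Fix a round $t > \tau$. We define the \emph{error} and \emph{width} of arm $i$ as
\[
  U_i = x_i\T (\tilde{\theta}_t - \theta_*)\,, \qquad
  w_i = \|x_i\|_{G_t^{-1}} \leq 1\,.
\]
Arm $1$ is the best under $\theta_*$ and arm $I_t$ is the best under $\tilde{\theta}_t$. Therefore,
\begin{equation}
  0 \leq \Delta_{I_t} / \mumax \leq (x_1 - x_{I_t})\T \theta_* \leq U_{I_t} - U_1\,.
  \label{eq:greedy}
\end{equation}
We use this inequality twice. It bounds the regret by the errors of two arms. Since the regret is non-negative, it also says that $U_1 \leq U_{I_t}$. So the upper tail of $U_1$ is controlled by the pulled arm. When $U_1$ is Gaussian and not too biased, that tail controls its standard deviation, and in turn its bias.

\begin{lemma}
\label{lem:round}
Suppose that $U_1 \sim \cN(m, s^2)$ given $\cF_{t-1}$, where $m \geq -\sqrt{2} \, s$. Then
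\[
  \E_t[\Delta_{I_t}] \leq (1 + 6 \sqrt{2}) \, \mumax \rms(U_{I_t}^+)\,.
\]
\end{lemma}
\begin{proof}
Let $Z \sim \cN(0, 1)$. From $U_{I_t} \geq U_1$,
\begin{equation}
  \rms(U_{I_t}^+) \geq \rms(U_1^+) \geq s \sqrt{\E\big[((Z - \sqrt{2})^+)^2\big]} \geq s / 6\,,
  \label{eq:key}
\end{equation}
because the last expectation is $3 \, \Prob(Z > \sqrt{2}) - 1 / (e \sqrt{\pi}) = 0.0283\ldots > 1/36$. Taking expectations in \eqref{eq:greedy}, we get $\E_t[\Delta_{I_t}] / \mumax \leq \E_t[U_{I_t}] + \sqrt{2} \, s \leq (1 + 6 \sqrt{2}) \rms(U_{I_t}^+)$.
\end{proof}

The bound involves only the pulled arm. So the rest of the analysis proceeds as for an upper confidence bound algorithm. We bound the error of the pulled arm by its width and add up the widths.

\subsection{Analysis of \glmtsl}
\label{sec:tsl}

The main result is the following.

\begin{theorem}
\label{thm:tsl}
Let $n \geq 7$,
\[
  a = c_1 \sqrt{\mumax}\,, \qquad
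  c_2 = c_1 \sqrt{2 \mumin^{-1} \mumax \log(K n)}\,, \qquad
  \lambda_{\min}(G_\tau) \geq \max\{c_1^2, 1\}\,.
\]
Then \glmtsl satisfies
\begin{equation}
  R(n) \leq 14 \, \mumax (c_1 + c_2) \sqrt{2 d n \log(2 n / d)} + (\tau + 3) \Delta_{\max}
  \label{eq:main}
\end{equation}
whenever at least one of the following holds:
\[
  \text{(a) } \sigma \geq \mumin\,, \qquad
  \text{(b) } \lambda_{\min}(G_\tau) \geq c_1^2 + 2\,, \qquad
  \text{(c) } n \geq 10^8 d\,.
\]
If none of them holds, then $R(n) \leq n \Delta_{\max} \leq 10^8 d \, \Delta_{\max}$.
\end{theorem}
\begin{proof}
Event $E_t$ fails with probability at most $3/n$ (Appendix~\ref{app:technical}). When it occurs, the regret in round $t$ is bounded by Lemma~\ref{lem:tsl} below. We sum these bounds in Appendix~\ref{app:regret}.
\end{proof}

In every case, the regret is $\tilde{O}(d \sqrt{n \log K})$ plus the cost of the initial exploration.

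\begin{lemma}
\label{lem:tsl}
Let $t > \tau$, and let $a$ and $c_2$ be as in Theorem~\ref{thm:tsl}. On event $E_t$,
\[
  \E_t[\Delta_{I_t}] \leq 14 \, \mumax (c_1 + c_2) \sqrt{\E_t[w_{I_t}^2] + 1/n}\,.
\]
\end{lemma}
\begin{proof}
Given the history, $U_i = m_i + s_i Z_i$, where $m_i = x_i\T (\bar{\theta}_t - \theta_*)$, $s_i = a \|x_i\|_{H_t^{-1}}$, and $Z_1, \dots, Z_K$ are standard normal, possibly dependent. Let $h = 2 \log(K n) \geq 2$. By Lemma~\ref{lem:mle},
\[
  |m_i| \leq \sqrt{2} \, c_1 w_i\,, \qquad
  c_1 w_i \leq s_i \leq c_2 w_i / \sqrt{h}\,.
\]
Thus Lemma~\ref{lem:round} applies. Moreover, $U_{I_t}^+ \leq \sqrt{2} \, c_1 w_{I_t} + c_2 w_{I_t} \sqrt{M / h}$ for $M = \max_i (Z_i^+)^2$. From $w_{I_t} \leq 1$ and the union bound $\Prob_t(M > u) \leq K e^{-u/2}$,
\[
  \E_t[w_{I_t}^2 M / h]
  \leq \E_t[w_{I_t}^2] + \frac{\E_t[(M - h)^+]}{h}
  \leq \E_t[w_{I_t}^2] + \frac{1}{2} \int_h^\infty K e^{-u/2} \, du
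  = \E_t[w_{I_t}^2] + \frac{1}{n}\,.
\]
By the triangle inequality, $\rms(U_{I_t}^+) \leq \sqrt{2} \, (c_1 + c_2) \sqrt{\E_t[w_{I_t}^2] + 1/n}$. The claim follows from $\sqrt{2} \, (1 + 6 \sqrt{2}) < 14$.
\end{proof}

\subsection{Analysis of \glmfpl}
\label{sec:fpl}

As in \citet{kveton20}, the companion bound is for arms on the coordinate axes.

\begin{theorem}
\label{thm:fpl}
Suppose that no $x_i$ has more than one non-zero entry. Let $n \geq 14$,
\[
  a = c_1 \mumax\,, \qquad
  c_2 = c_1 \mumin^{-1} \mumax \sqrt{2 \log(K n)}\,, \qquad
  \lambda_{\min}(G_\tau) \geq \max\{8 a^2 \mumin^{-2} \log n, 1\}\,.
\]
Then \glmfpl satisfies
\[
  R(n) \leq 14 \, \mumax (c_1 + c_2) \sqrt{2 d n \log(2 n / d)} + (\tau + 4) \Delta_{\max}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}. The perturbed likelihood equation splits into $d$ scalar equations. This lets us compare $\tilde{\theta}_t$ to $\theta_*$ directly, without the unperturbed MLE. Since $U_1$ is not Gaussian here, we finish with the comparison arm of \citet{agrawal13} instead of Lemma~\ref{lem:round}.
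\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:tsl} and~\ref{thm:fpl} correspond to Theorems 3 and 5 in \citet{kveton20}, with the same $a$, $c_1$, and $c_2$. Our factor $14$ replaces their $1 + 2 / (0.15 - 1/n)$ and $1 + 2 / (0.15 - 2/n)$. These are positive only for $n \geq 7$ and $n \geq 14$, respectively, and then they exceed $14.3$.

Condition (a) covers the usual models. When the rewards come from the exponential family with log-partition function $b$, their variance is $\dot{\mu}(x_i\T \theta_*)$, and so $\sigma^2 \geq \mumin$. Then (a) holds whenever $\mumin \leq 1$. This includes every logistic bandit.

The three conditions are unrelated to Lemma~\ref{lem:round}. They serve only to keep the MLE near $\theta_*$, a step where the original proof has a gap. Lemma 7 in \citet{kveton20} omits the noise from the initial rounds. As a result, their Lemma 9, which states that $\|\bar{\theta}_t - \theta_*\|_2 \leq 1$ with probability at least $1 - 1/n$ for $t \geq \tau$, can fail. To see this, take $\mu(u) = u$, $n = 2d$, and Gaussian noise with $\sigma = 1 / \beta$, so that $c_1 = 1$. Pull each standard basis vector once and let $\tau = d + 1$. Then $G_\tau = I$ meets their threshold. However, $\|\bar{\theta}_\tau - \theta_*\|_2^2$ is distributed as $\chi_d^2 / \beta^2$, which tends to $1 / \log 2 > 1$ in probability as $d \to \infty$.

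This example refutes the lemma but not the regret bound. We do not know if \eqref{eq:main} holds with these exact constants when (a), (b), and (c) all fail. In that case, we prove it only up to an additive $O(d \Delta_{\max})$ term.


\section{Related Work}
\label{sec:related}

We know of three ways to bound the per-round regret of Thompson sampling with general arms. The first is due to \citet{agrawal13} and is used by \citet{kveton20}. It splits the arms by comparing their gaps to their widths, shows that an undersampled arm is pulled with a constant probability, and charges the regret to the narrowest such arm. The second is due to \citet{abeille17}, and was generalized by \citet{janz24} and shortened by \citet{lee24}. It compares the sample to other parameter vectors that are both optimistic and concentrated. Both ways intersect two events about the sample and divide by the probability of the intersection. The third is due to \citet{perneczky26}, who prove a variance-sensitive bound in GLMs. It combines the probability of optimism, Cantelli's inequality, and the Gaussian Poincar\'e inequality for the optimal value. Lemmas~\ref{lem:round} and~\ref{lem:tsl} need no auxiliary arm or sample, no conditioning on events about the sample, and no functional inequality.

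The upper bound in \eqref{eq:greedy} is standard. It is usually set aside because it leads to the width of the optimal arm; see the account in Section 3 of \citet{gopalan26}. \citet{luo25} keep that width and bound its ratio to the width of the pulled arm by a data-dependent quantity. Our contribution is \eqref{eq:key}, which controls that width for any set of arms. We have not seen this step in prior work. Second moments appear in the optimism in expectation of \citet{hamidi20}. The closest work in its aim is \citet{kitamura26}. They avoid a separate treatment of non-optimistic rounds by changing the algorithm, so that it maximizes with the absolute value of the perturbation. We leave the algorithm unchanged.

Our remaining tools are known. Lemma~\ref{lem:mle} is a version of the localization argument of \citet{chen99} and \citet{li17}. The widths are summed by the elliptical potential argument, as in \citet{abbasi11}.


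\section{Conclusions}

The regret bound of \glmtsl follows from a confidence ellipsoid, a sum of widths, and the fact that the pulled arm is overestimated at least as much as the optimal arm. Lemma~\ref{lem:round} depends on the distribution of a single scalar, the error of the optimal arm. Therefore, it may be useful in other models where sampled values are Gaussian.


\appendix

\section{Regret Bounds}
\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:tsl}]
Let $W_t = \|X_t\|_{G_t^{-1}}$ be the width of the pulled arm in round $t > \tau$. Since $W_t \leq 1$, we have $W_t^2 \leq 2 \log(1 + W_t^2) = 2 \log(\det G_{t+1} / \det G_t)$. Moreover, $\det G_{\tau+1} \geq 1$, and $\det G_{n+1} \leq (n/d)^d$ by the AM-GM inequality. So $\sum_{t > \tau} W_t^2 \leq 2 d \log(n/d)$. By the Cauchy-Schwarz and Jensen inequalities,
\begin{equation}
  \sum_{t = \tau + 1}^n \E \sqrt{\E_t[W_t^2] + 1/n}
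  \leq \sqrt{n \, (2 d \log(n/d) + 1)}
  \leq \sqrt{2 d n \log(2 n / d)}\,.
  \label{eq:sum}
\end{equation}
The initial rounds cost at most $\tau \Delta_{\max}$. By Lemmas~\ref{lem:noise} and~\ref{lem:long}, the rounds where $E_t$ fails cost at most $3 \Delta_{\max}$ in expectation. In all other rounds, we apply Lemma~\ref{lem:tsl} and then \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpl}]
The claim is trivial if $n \leq \tau + 4$. Otherwise $m = n - d \geq 6$ by \eqref{eq:trace}. Fix $t > \tau$. The matrix $G_t$ is diagonal. Its diagonal entries $g_j$ are at least $1$ and sum to at most $n - 1$, so $g_j \leq m$. Also $d \leq K$, since $G_t$ is invertible.

\emph{Noise.} We apply Lemma~\ref{lem:self} to each coordinate, with $k = 1$, $\gamma = 1/8$, and $\delta = 1 / (d n)$. Note that $1 + 8m \leq (1 + m)^2 \leq (n/d)^{2d}$ and $d n \leq n^2$. So, with probability at least $1 - 1/n$, we have $S_{t,j}^2 \leq \frac{9}{8} g_j \cdot 2 \sigma^2 \beta^2$ for all $j$. That is,
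\[
  |S_{t,j}| \leq 1.5 \, \mumin c_1 \sqrt{g_j} \leq 1.5 \, a \sqrt{g_j}\,.
\]
Fix a history where this holds.

\emph{Errors.} The gradient of the perturbed loss vanishes at $\theta_* + v$ if and only if, for all $j$,
\[
  f_j(v_j) = S_{t,j} + a \sqrt{g_j} \, Z_j\,,
  \quad \text{where} \quad
  f_j(u) = \sum_{\ell < t} X_{\ell,j} \big(\mu(X_{\ell,j} (\theta_{*,j} + u)) - \mu(X_{\ell,j} \theta_{*,j})\big)\,.
\]
Here $Z_1, \dots, Z_d$ are independent and standard normal. The function $f_j$ is increasing, $f_j(0) = 0$, and $\dot{f}_j \geq \mumin g_j$ on $[-1, 1]$. Let $z = \sqrt{2 \log(d n / 2)}$ and $B = \{\max_j |Z_j| \leq z\}$. Then $\Prob_t(\bar{B}) \leq d e^{-z^2/2} = 2/n$. For $y = \sqrt{8 \log n} > 4.5$, we have
\[
  (y - 1.5)^2 = 4 \log n + (y - 3)^2 / 2 - 2.25 > 4 \log n - 2 \log 2 \geq z^2\,.
\]
Hence $|S_{t,j} + a \sqrt{g_j} Z_j| < a y \sqrt{g_j} \leq \mumin g_j$ on $B$. So each equation has a unique solution, which lies in $[-1, 1]$ and has the sign of the right-hand side. It satisfies $|v_j| \leq c / \sqrt{g_j}$ for $c = 1.5 \, c_1 + c_2$. Therefore, $|U_i| \leq c w_i$ holds for all arms $i$ on $B$.

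\emph{Regret.} Let $x_1$ lie on axis $j$, and assume by symmetry that $x_{1,j} \geq 0$. Let $O = B \cap \{Z_j \geq 1.5\}$. Since $z > 1.96$, independence gives $\Prob_t(O) \geq 0.041 \, (1 - 2/n) > 1/30$. Let $D_i = (x_1 - x_i)\T \theta_*$, and let $J$ minimize $w_i$ among the arms with $D_i \leq c w_i$, which include arm $1$. On $O$, we have $U_1 \geq 0$, and so $D_{I_t} \leq c w_{I_t}$ by \eqref{eq:greedy}. It follows that $w_J^2 \leq 30 \, \E_t[w_{I_t}^2]$. On $B$, the greedy choice gives $D_{I_t} \leq D_J + U_{I_t} - U_J \leq c \, (w_{I_t} + 2 w_J)$. Thus
\[
  \E_t[\Delta_{I_t}] \leq (1 + 2 \sqrt{30}) \, c \, \mumax \rms(w_{I_t}) + 2 \Delta_{\max} / n\,.
\]
Finally, $1 + 2 \sqrt{30} < 12$, and $c \leq \frac{7}{6} (c_1 + c_2)$ because $c_2 \geq 2 c_1$. We sum over rounds using \eqref{eq:sum}. The initial rounds and the excluded histories add at most $(\tau + 1) \Delta_{\max}$.
\end{proof}


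\section{Technical Lemmas}
\label{app:technical}

The first lemma is Theorem 1 of \citet{abbasi11} with regularizer $\gamma I$. The second inequality in it is the AM-GM inequality.

\begin{lemma}
\label{lem:self}
Let $(\xi_\ell)$ be a predictable sequence in $\R^k$, and let $(\eta_\ell)$ be adapted and conditionally $\sigma^2$-sub-Gaussian. Fix $t$, $\gamma > 0$, and $\delta \in (0, 1)$. Let $S = \sum_{\ell < t} \eta_\ell \xi_\ell$ and $A = \sum_{\ell < t} \xi_\ell \xi_\ell\T$. Then, with probability at least $1 - \delta$,
\[
  \sigma^{-2} \|S\|_{(A + \gamma I)^{-1}}^2
  \leq \log \det(I + A / \gamma) + 2 \log \frac{1}{\delta}
  \leq k \log\Big(1 + \frac{\tr A}{\gamma k}\Big) + 2 \log \frac{1}{\delta}\,.
\]
\end{lemma}

Under (a) or (b), one application of this bound shows that $E_t$ is likely.

\begin{lemma}
\label{lem:noise}
In cases (a) and (b) of Theorem~\ref{thm:tsl}, $\Prob(\bar{E}_t) \leq 3/n$ for $\tau < t \leq n$.
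\end{lemma}
\begin{proof}
Let $q = \sigma^2 (\beta^2 - 2) / \mumin^2 = c_1^2 - 2 \sigma^2 / \mumin^2$, which is positive. In both cases, $\lambda_{\min}(G_\tau) \geq q + 2$. Then $n \geq 2d$ by \eqref{eq:trace}, and so $1 + n / (2d) \leq n/d$. We apply Lemma~\ref{lem:self} with $\gamma = 2$ and $\delta = 3/n$. Since $\log 3 > 1$, with probability at least $1 - 3/n$,
\[
  \|S_t\|_{G_t^{-1}}^2
  \leq \frac{q + 4}{q + 2} \, \|S_t\|_{(G_t + 2I)^{-1}}^2
  \leq \frac{q + 4}{q + 2} \, \mumin^2 q
  < \mumin^2 \min\{2q, \, q + 2\}\,.
\]
The first term in the minimum gives $\|S_t\|_{G_t^{-1}} \leq \sqrt{2} \, \sigma \beta$. The second gives $v\T S_t < \mumin \sqrt{q + 2} \, \|v\|_{G_t} \leq \mumin \|v\|_{G_t}^2$ for any unit vector $v$.
\end{proof}

The last lemma is needed only to keep the original exploration threshold when $\sigma < \mumin$.

\begin{lemma}
\label{lem:long}
In case (c) of Theorem~\ref{thm:tsl}, $\Prob(\bar{E}_t) \leq 3/n$ for $\tau < t \leq n$.
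\end{lemma}
\begin{proof}
Let $N = n/d \geq 10^8$. By Lemma~\ref{lem:self} with $\gamma = 1/2$, with probability at least $1 - 1/n$,
\[
  \|S_t\|_{G_t^{-1}}^2 \leq \tfrac{3}{2} \sigma^2 \big(d \log(1 + 2N) + 2 \log n\big) \leq 2 \sigma^2 \beta^2\,,
\]
where we use $(1 + 2N)^3 \leq N^4$. It remains to show that the second condition in $E_t$ fails with probability at most $2/n$. We separate the initial rounds and let
\[
  A = G_t - G_\tau\,, \qquad
  Q = \sigma^{-2} \|S_\tau\|_{G_\tau^{-1}}^2\,, \qquad
  Q' = \sigma^{-2} \|S_t - S_\tau\|_{(A + 0.01 I)^{-1}}^2\,.
\]
For any unit vector $v$, the Cauchy-Schwarz and AM-GM inequalities give
\[
  v\T S_t \leq \mumin \Big(\tfrac{1}{2} \|v\|_{G_\tau}^2 + \|v\|_A^2 + 0.01\Big)
  + \frac{\sigma^2}{\mumin} \Big(\frac{Q}{2} + \frac{Q'}{4}\Big)\,.
\]
Since $\|v\|_{G_\tau}^2 \geq \max\{c_1^2, 1\}$, a failure implies that $Q/2 + Q'/4 \geq 0.49 \beta^2$. In turn, $0.99 \, Q/2 + Q'/4 \geq 0.485 \beta^2$.

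Now we bound two exponential moments. The initial arms are fixed, so $V = G_\tau^{-1/2} S_\tau / \sigma$ satisfies $\E[e^{u\T V}] \leq e^{\|u\|_2^2 / 2}$ for all $u \in \R^d$. For an independent $Z \sim \cN(0, I)$,
\[
  \E\big[e^{0.99 Q / 2}\big]
  = \E\big[e^{\sqrt{0.99} \, Z\T V}\big]
  \leq \E\big[e^{0.99 \|Z\|_2^2 / 2}\big]
  = 10^d\,.
\]
Given $\cF_{\tau-1}$, Lemma~\ref{lem:self} and $\tr A \leq n - d$ show that $Q' > d \log(100 N) + 2y$ has probability at most $e^{-y}$ for any $y > 0$. Integrating this tail, we get $\E[e^{Q'/4} \mid \cF_{\tau-1}] \leq 2 (100 N)^{d/4}$. By Markov's inequality and $n \leq N^d$, the probability of a failure is at most
\[
  2 \cdot 10^{1.5 d} N^{d/4} \cdot N^{-0.485 d} \, n^{-0.97}
  \leq \frac{2}{n} \big(10^{1.5} N^{-0.205}\big)^d
  \leq \frac{2}{n}\,. \qedhere
\]
\end{proof}

\end{document}
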